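# Robust Temporal Difference Learning without Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Klima, Bloembergen, Kaisers and Tuyls proved that their robust temporal difference methods Q($\kappa$) and Expected SARSA($\kappa$) converge in discounted Markov decision processes (MDPs). We remove the discount and assume only that the optimal values are finite. This admits cycles of zero reward, on which Q-learning fails and which the convergence theory for stochastic shortest path problems and games excludes. For every fixed probability of attack strictly between 0 and 1, we prove convergence to the robust Q-function under the original step-size conditions. The result covers decaying exploration, which was left open. For a probability $\varkappa_t$ that decreases to zero we find the exact condition. Given persistent exploration and noise-free optimal cycles, Q($\kappa$) with step sizes $\alpha_t$ converges to the optimal Q-function from every initial table if and only if $\sum_t\alpha_t\varkappa_t^d=\infty$, where the integer $d$ is an explicit depth of the MDP. Among power-law schedules, we show that the best worst-case rate exponent is $1/(d+2)$, and we determine exactly which schedules tolerate noisy cycles. We also treat two-agent Q($\kappa$).

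## 1 Introduction

Many tasks in critical domains are judged by how they end, as when a power grid has to be restored or an aircraft brought to the ground. The natural model is undiscounted and episodic, and waiting or moving between safe states may cost nothing. Such free cycles are a basic obstacle for temporal difference (TD) learning. The estimates along a cycle are updated towards each other, so an overestimate can persist however much data is collected.

Klima et al. [1] introduced the $\kappa$-operator, which builds a probability $\varkappa$ of losing control to an attacker into the TD target. They proved that Q($\kappa$) and Expected SARSA($\kappa$) converge to the optimal $Q^\star$ when attacks and exploration vanish, and to a robust $Q^\star_\kappa$ when both are fixed. Their proofs need a discount factor $\gamma<1$, although their experiments use $\gamma=1$. They also ask whether Expected SARSA($\kappa$) converges when $\varkappa$ is fixed and exploration decays.

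We extend both theorems to every finite MDP with finite optimal values. The extension is possible because the imagined attacker also drains the overestimates held in cycles.

- **Vanishing attacks.** The condition $\varkappa_t\to0$ is no longer enough. Theorem 1 says how slowly $\varkappa_t$ must decay, in terms of a depth $d$ of the MDP. The condition is necessary and sufficient for each MDP with noise-free optimal cycles, under regular sampling. Discounted MDPs have $d=0$, which recovers the theorem of [1].
- **Rates.** Every rate exponent below $1/(d+2)$ is attainable on these MDPs (Theorem 2). No power-law schedule exceeds it in the worst case (Proposition 1).
- **Fixed attacks.** For $0<\varkappa<1$, convergence needs no assumption on cycles beyond finiteness of the optimal values (Theorem 3). This includes a positive answer to the question of [1].

Sections 2 and 3 give related work and background, and Section 4 defines the methods and the depth. Section 5 proves convergence. Section 6 shows on examples that the conditions are sharp, and Section 7 concludes.

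## 2 Related Work

Our results connect robust reinforcement learning, shortest path problems, verification, random-turn games and simulated annealing.

In **robust reinforcement learning**, the Q($\kappa$) target goes back to Gaskett [2], and the analysis in [1] rests on Generalized MDPs [3]. Later work on the same attack model uses a discount [4] or a fixed horizon [5]. For discounted Q-learning, sharp finite-sample bounds are known [6, 7]. We do not improve those bounds, which become vacuous at $\gamma=1$.

The closest convergence results concern **stochastic shortest paths**. Tsitsiklis [8] treats monotone operators with a unique fixed point, assuming bounded iterates. Yu and Bertsekas [9] prove boundedness for Q-learning, and Yu [10] extends this to zero-sum games. Both papers require every non-terminating policy, or pair of policies, to have infinite total payoff from some state. A single free cycle violates this requirement. Our weaker assumption has been studied for planning with a known model [11, 12]. Comparing the iterates with deterministic envelopes, as we do, is also an established technique [7, 8].

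In **verification**, cycles are formalised as end components [13]. Learning algorithms handle them by detecting and collapsing them [14], or by adding a small stopping probability [15]. Chang and Bansal [16] recently proved convergence of Q-learning for reachability in MDPs without non-terminal end components. We allow end components and leave the updates of [1] unchanged.

The $\kappa$-operator describes a **random-turn game**. Our uniqueness proof adapts the maximum-principle arguments for Richman games and tug-of-war [17, 18, 19].

Finally, Theorem 1 is modelled on Hajek's criterion for **simulated annealing** [20]; see also [21]. Those results concern Markov chains with prescribed rare transitions. Here the dynamics are nonlinear, sampled and asynchronous, and the depth is a different quantity.

## 3 Background

An MDP has finite sets $S$ of states and $A$ of actions, and a terminal state $\dagger\notin S$ at which every function of the state is taken to be $0$. Each pair $x=(s,a)\in X=S\times A$ produces a bounded random reward $r$ and a successor $s'\in S\cup\{\dagger\}$. For $\gamma\in(0,1]$ we write $\bar r(x)=\mathbb E\,r$ and $Pv(x)=\gamma\,\mathbb E\,v(s')$. The norm $\|\cdot\|$ is the maximum norm.

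For $\gamma<1$, $V^\star$ is the usual optimal value. For $\gamma=1$, $V^\star(s)$ is the supremum of the expected total reward over all policies that reach $\dagger$ from $s$ in finite expected time. **Throughout, we assume that $V^\star$ is finite.** For $\gamma=1$ this implies that $\dagger$ can be reached from every state.

Put $Q^\star=\bar r+PV^\star$. Conditioning on the first step gives $V^\star(s)=\max_aQ^\star(s,a)$. By optional stopping, $V^\star$ is the least function $v$ with $v(s)\ge\bar r(s,a)+Pv(s,a)$ for all pairs. The *gap* of a pair is $g(s,a)=V^\star(s)-Q^\star(s,a)\ge0$.

A *loop*, or end component, is a non-empty set $D\subseteq X$ whose set of states $S_D$ has two properties: $P\mathbf 1_{S_D}=1$ on $D$, and the pairs of $D$ connect every state of $S_D$ to every other. Loops exist only when $\gamma=1$. For $Y\subseteq X$, let $\mathcal L(Y)$ be the union of the loops contained in $Y$. It splits into maximal loops with disjoint sets of states.

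## 4 The Operator $\kappa$ in Episodic Tasks

We begin with an example. A single state has two actions of reward zero: *wait* returns to the state and *finish* ends the episode. Suppose that the entry of *finish* is correct and that of *wait* is too high. Q-learning never changes this table. In contrast, each update of Q($\kappa$) multiplies the error by $1-\alpha_t\varkappa_t$. For step sizes in $(0,1)$, the error therefore vanishes exactly when $\sum_t\alpha_t\varkappa_t=\infty$. If the agent can retreat from the exit, the attacker needs several moves in quick succession, and a higher power of $\varkappa_t$ appears.

### 4.1 Formal Model

Starting from any table $Q_0$, the methods update

$$Q_{t+1}(x)=(1-\alpha_t(x))Q_t(x)+\alpha_t(x)\big[r_t(x)+\gamma V_t(s'_t(x))\big],\tag{1}$$

$$V_t(s)=(1-\varkappa_t)\Big[(1-\epsilon_t)\max_aQ_t(s,a)+\frac{\epsilon_t}{|A|}\sum_aQ_t(s,a)\Big]+\varkappa_t\min_aQ_t(s,a).\tag{2}$$

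This is Expected SARSA($\kappa$), and $\epsilon_t=0$ gives Q($\kappa$). The numbers $\alpha_t(x),\varkappa_t,\epsilon_t\in[0,1]$ are determined by the history $\mathcal F_t$. Given $\mathcal F_t$, the sample $(r_t(x),s'_t(x))$ has the law prescribed by $x$. A pair that is not updated has $\alpha_t(x)=0$.

Let $\theta_t=1-(1-\varkappa_t)(1-\epsilon_t)$, which equals $\varkappa_t$ for Q($\kappa$). Write $\mathsf K_\rho q=(1-\rho)\max q+\rho\min q$. Then

$$\mathsf K_{\theta_t}Q_t(s,\cdot)\le V_t(s)\le\mathsf K_{\theta_t/|A|}Q_t(s,\cdot).\tag{3}$$

We always assume that the step sizes are of one of the following kinds.

- **Robbins–Monro**, as in [1]. For every $x$, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ with probability one (w.p.1).
- **Regular.** Here $\alpha_t(x)\in\{0,\bar\alpha_t\}$, where $\bar\alpha_t\in(0,1)$ is deterministic and non-increasing, $\sum_t\bar\alpha_t=\infty$ and $\bar\alpha_t\log t\to0$. In addition, there are $n,p>0$, independent of $Q_0$, such that given $\mathcal F_t$ each pair is updated in $(t,t+n]$ with probability at least $p$.

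The last requirement holds for synchronous updates. It also holds for episodic play with a fixed probability of uniform exploration, provided every state can be reached from the start.

A *round* is a shortest interval $[\tau,\tau')$, for a given $\tau$, in which the step sizes of every pair sum to at least $1$. We cut time into consecutive rounds $[\tau_j,\tau_{j+1})$ with $\tau_0=0$.

### 4.2 The Depth of an MDP

Set $X_0=X$ and $Y_1=\{x:g(x)=0\}$. For $k\ge1$ define

$$X_k=\mathcal L(Y_k),\qquad Y_{k+1}=\{(s,a):(s,b)\in X_k\text{ for every }b\in A\}.$$

We call the loops in $X_1$ *optimal*. A loop in $X_{k+1}$ is one from which a single attack cannot expel the agent from the surrounding loop in $X_k$. The **depth** is

$$d=\max\{k:X_k\ne\emptyset\}.$$

The sets $X_k$ decrease. Each maximal loop loses a state at the next stage, since otherwise it would be closed under all actions. Hence $d\le|S|$.

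An MDP is **quiet** if $r+V^\star(s')=V^\star(s)$ w.p.1 for every pair $(s,a)\in X_1$. Deterministic MDPs and MDPs of depth $0$ are quiet. So are MDPs whose rewards between non-terminal states are all non-positive, or all non-negative. Indeed, an optimal loop has average reward zero, so in that case its rewards vanish and $V^\star$ is constant on it. Quiet MDPs may have random transitions everywhere.

## 5 Theoretical Analysis

We first prepare two lemmas about rounds. We then prove convergence to $Q^\star$ and to $Q^\star_\kappa$, and finally consider two agents. Constants $c,C>0$ depend only on the MDP and on the parameters of the schedule. We use the convention $0^0=1$.

Replacing $Q_t(s,a)$ by $Q_t(s,a)-V^\star(s)$ and $r$ by $r+\gamma V^\star(s')-V^\star(s)$ preserves (1) and (2). This is the equivalence of shaping and initialisation [22]. In the proofs we may therefore assume

$$V^\star=0,\qquad Q^\star=\bar r=-g.$$

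In a quiet MDP the rewards on $X_1$ are then zero.

For a round $[\tau,\tau')$, put $w_{i,t}(x)=\alpha_i(x)\prod_{i<l<t}(1-\alpha_l(x))$. Let $\xi_i(x)$ be the vector consisting of $r_i(x)$ and the indicators of the possible values of $s'_i(x)$, minus its mean. The *noise* of the round is

$$\nu=\max_x\max_{\tau\le t\le\tau'}\Big\|\sum_{i=\tau}^{t-1}w_{i,t}(x)\xi_i(x)\Big\|_1,$$

and $\nu_j$ denotes the noise of round $j$.

For a function $y$ of the sample of $x$, define its *deviation* in the round as $\max_t|\sum_iw_{i,t}(x)(y_i-\mathbb Ey)|$. The deviation of $r$ is at most $\nu$. The deviation of $v(s')$ is at most $\nu$ times the oscillation of $v$ over the successors of $x$. These bounds hold for all $v$ simultaneously.

**Lemma 1.**

*(a) W.p.1, $\nu_j\to0$.*

*(b) For regular step sizes there is a constant $\Lambda$ with the following property. With probability at least $1-C/t_0$, every round that starts at a time $\tau\ge t_0$ has $\sum_{\tau\le t<\tau'}\bar\alpha_t\le\Lambda$ and $\nu\le C\sqrt{\bar\alpha_\tau\log\tau}$.*

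*Proof.* The product in $w_{i,t}$ lies in $[0,1]$ and is non-decreasing in $i$. By summation by parts, $\nu$ is at most the largest norm of a sum $\sum\alpha_i(x)\xi_i(x)$ over a subinterval of the round. For Robbins–Monro step sizes these martingales converge, which gives (a).

For (b), let $\Lambda=1+n+2n/p$. Fix $\tau$, and take the shortest window starting at $\tau$ on which $\sum\bar\alpha_t\ge\Lambda-1$. On this window $\sum\bar\alpha_t\le\Lambda$ and $\sum\bar\alpha_t^2\le\Lambda\bar\alpha_\tau$. The maximal Azuma–Hoeffding inequality bounds all the sums above by $C\sqrt{\bar\alpha_\tau\log\tau}$ within the window, except with probability $O(\tau^{-2})$.

Let $I_m$ indicate an update of $x$ in the block $(\tau+(m-1)n,\tau+mn]$. The step sizes of $x$ in the window sum to at least $\sum_m\bar\alpha_{\tau+mn}I_m$, where $m$ runs over the blocks inside the window. The conditional means of these terms sum to at least $p(\Lambda-1-n)/n=2$. By Azuma–Hoeffding, their sum is below $1$ with probability at most $e^{-c/\bar\alpha_\tau}=O(\tau^{-2})$. Outside these events the round ends within the window. Summing over $\tau\ge t_0$ proves (b), and hence (a) for regular step sizes. ∎

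The next lemma is pathwise. It says that a barrier with enough slack holds throughout a round and can then be lowered.

**Lemma 2.** *Fix a round $[\tau,\tau')$ and vectors $U$ and $\sigma$ on a set of pairs, with $\sigma\ge0$. For each of these pairs let $y_t(x)$ be a fixed function of its sample, with mean at most $U(x)-4\sigma(x)$ and deviation at most $\sigma(x)$. Suppose that $z_\tau\le U$, and that*

$$z_{t+1}\le(1-\alpha_t)z_t+\alpha_ty_t\qquad\text{whenever }z_t\le U+\sigma.$$

*Then $z_t\le U+\sigma$ throughout the round, and $z_{\tau'}\le U-\sigma$.*

*Proof.* Let $w_t=\prod_{\tau\le l<t}(1-\alpha_l)$. Induction on $t$ gives

$$z_t\le w_tU+(1-w_t)(U-4\sigma)+\sigma=U+\sigma-4(1-w_t)\sigma.$$

At the end of the round, $w_{\tau'}\le1/e<1/2$. ∎

### 5.1 Convergence to the Optimal $Q^\star$

**Theorem 1.** *Let the MDP have depth $d$. Suppose that $\theta_t\to0$ w.p.1, and that $\theta_t$ is non-increasing if $d\ge1$.*

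*(a) If the MDP is quiet and $\sum_j\theta_{\tau_j}^d=\infty$ w.p.1, then $Q_t\to Q^\star$ w.p.1 from every $Q_0$.*

*(b) Let the MDP be quiet, the step sizes regular and $\theta_t$ deterministic. Then $Q_t\to Q^\star$ w.p.1 from every $Q_0$ **if and only if***

$$\sum_t\bar\alpha_t\,\theta_t^{\,d}=\infty.\tag{4}$$

*(c) Let the MDP be arbitrary, the step sizes regular with $\bar\alpha_t=(t+2)^{-\beta}$, $0<\beta\le1$, and $\theta_t$ deterministic. If (4) holds and $\bar\alpha_t\log t=o(\theta_t^{2d})$, then $Q_t\to Q^\star$ w.p.1 from every $Q_0$.*

The learner does not need to know $d$. The choice $\theta_t=1/\log(j+3)$ in round $j$ always satisfies the condition of (a). The choice $\beta=2/3$, $\theta_t=1/\log(t+3)$ always satisfies those of (c).

The main difficulty is that overestimates drain at rate $\theta_t^d$, which in (a) and (b) may be far smaller than the sampling noise. We build a barrier with $d+1$ scales, so that at each pair the slack has the same order as the local oscillation. Each scale comes from the following lemma. We write $\Delta v(s,a)=v(s)-Pv(s,a)$.

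**Lemma 3.** *For every $Y\subseteq X$ there is a function $\varphi$ on $S$ that is constant on each loop in $Y$ and satisfies $\Delta\varphi\ge1$ on $Y\setminus\mathcal L(Y)$.*

*Proof.* Suppose that the system $\Delta\varphi\ge\mathbf 1_{Y\setminus\mathcal L(Y)}$ on $Y$ has no solution. By Farkas' lemma there is a non-negative measure $\lambda$ on $Y$, with positive mass outside $\mathcal L(Y)$, such that $\sum_x\lambda(x)\Delta v(x)=0$ for all $v$. Taking $v=\mathbf 1_S$ shows that $P\mathbf 1_S=1$ on its support. The state marginal of $\lambda$ is thus invariant for the Markov chain that picks actions in proportion to $\lambda$. Hence the support of $\lambda$ is a union of loops, a contradiction.

Now take a solution and a loop in $Y$. At a state minimising $\varphi$ on the loop, $\Delta\varphi\ge0$ forces all successors under the loop's actions to be minimisers. So $\varphi$ is constant on the loop. ∎

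Let $E_t^+=\|(Q_t-Q^\star)_+\|$ and $E_t^-=\|(Q^\star-Q_t)_+\|$.

**Lemma 4.** *There are constants $\bar\rho,\bar\eta\in(0,1]$ and $C$ with the following property. Let $0<\eta\le\bar\eta$. For $j\ge J$, let $\rho_j\in[0,\bar\rho]$ be non-increasing, with $\rho_j\le\theta_t/|A|$ throughout round $j$. For these $j$, assume $C\nu_j\le\eta$ if the MDP is quiet, and $C\nu_j\le\eta\rho_j^d$ otherwise. Then, for $t$ in round $j\ge J$,*

$$E_t^+\le C\eta+\Big(E^+_{\tau_J}+C\eta-\eta\sum_{i=J}^{j-1}\rho_i^d\Big)_+.$$

*Proof.* **The barrier.** For $0\le k\le d$, let $\varphi_k$ be given by Lemma 3 for $Y_{k+1}$. For $k\ge1$ we have $P\mathbf 1_S=1$ on $Y_{k+1}$, so we may subtract a constant to get $\varphi_k\le-1$. Put $c_d=12$ and $c_k=12+c_{k+1}\|\Delta\varphi_{k+1}\|$ for $k<d$.

The *level* $k(x)$ of a pair is the largest $k$ with $x\in X_k$. For $\rho\in[0,\bar\rho]$ define

$$h=\sum_{k=0}^dc_k\rho^k\varphi_k,\qquad\sigma(x)=\eta\rho^{k(x)},\qquad U=-g+\eta Ph+4\sigma.$$

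Then $|U-Q^\star|+\sigma\le C\eta$. Moreover, $U$ is non-increasing in $\rho$. To see this, note that every positive power of $\rho$ has a non-positive coefficient in $U(x)$, because $c_kP\varphi_k(x)+4\le0$ when $k=k(x)\ge1$.

If $x=(s,a)$ has level $k$, each $\varphi_i$ with $i<k$ takes a single value on $s$ and the successors of $x$. Hence $h$ oscillates by at most $C\rho^k$ over these successors, and

$$\Delta h(x)=\rho^k\big(c_k\Delta\varphi_k(x)+O(\rho)\big).$$

Choose $\bar\rho$ so that the term $O(\rho)$ is at most $1$ in absolute value.

**The barrier dominates its target.** We claim that

$$\mathsf K_\rho(U+\sigma)(s,\cdot)\le\eta h(s)\qquad\text{for all }s.\tag{5}$$

Put $G(x)=\eta h(s)-U(x)-\sigma(x)=g(x)+\eta\Delta h(x)-5\sigma(x)$. We need $(1-\rho)\min_aG(s,a)+\rho\max_aG(s,a)\ge0$.

Let $k$ be the lowest level among the actions at $s$. By the definition of $Y_{k+2}$, all these actions have level $k$ or $k+1$. An action of level $k$ lies in $Y_{k+1}\setminus X_{k+1}$, unless $k=0$ and its gap is positive. In either case, for small enough $\bar\eta$, it has

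$$G\ge\eta\rho^k(c_k-6).$$

An action of level $k+1$ has

$$G\ge-\eta\rho^{k+1}\big(c_{k+1}\|\Delta\varphi_{k+1}\|+6\big)=-\eta\rho^{k+1}(c_k-6).$$

Since an action of level $k$ exists, (5) follows.

**Lowering the barrier.** In round $j$ use $\rho=\rho_j$, and suppose that $Q_{\tau_j}\le M+U$ with $M\ge0$. Whenever $Q_t\le M+U+\sigma$, (3) and (5) give $V_t\le M+\eta h$. The target in (1) is then at most $M+y_t$, where $y=r+\gamma\eta h(s')$ has mean $U-4\sigma$.

The deviation of $y$ is at most $C\nu_j$. In a quiet MDP it is at most $C\nu_j\eta\rho^{k(x)}$ for $x\in X_1$. Our hypotheses therefore bound it by $\sigma(x)$ in every case. Lemma 2 with $z=Q-M$ gives $Q_t\le M+U+\sigma$ during the round, and

$$Q_{\tau_{j+1}}\le M+U-\eta\rho_j^d.$$

Passing to $\rho_{j+1}$ does not decrease $U$. So the next round can use $(M-\eta\rho_j^d)_+$ in place of $M$. Starting with $M=E^+_{\tau_J}+C\eta$ proves the lemma. ∎

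Underestimates disappear at a speed that does not involve the depth.

**Lemma 5.** *There is a constant $C$ with the following property. If $0<\eta\le1$, and $C\nu_j\le\eta$ and $C\theta_t\le\eta$ in all rounds $j\ge J$, then for $t$ in round $j\ge J$,*

$$E_t^-\le C\eta+\big(E^-_{\tau_J}-\eta(j-J)\big)_+.$$

*Proof.* Suppose first that $\gamma=1$. Let $Z$ be the set of states from which $\dagger$ cannot be reached using pairs of gap zero. For small $e>0$, the function $v=-e\mathbf 1_Z$ satisfies $v(s)\ge-g(s,a)+Pv(s,a)$ for all pairs. Since $V^\star=0$ is the least such function, $Z$ is empty.

For every $\gamma$ there is thus a deterministic policy $\pi$, using only pairs of gap zero, whose expected discounted duration $u$ is finite. It satisfies $Pu(s,\pi(s))=u(s)-1$.

Let $\sigma=\eta$ and $U=g+6\eta Pu+4\eta$. If $-Q_t\le M+U+\sigma$ with $M\ge0$, then (3) gives

$$-V_t(s)\le M+6\eta u(s)-\eta+\theta_t\|U+\sigma\|\le M+6\eta u(s).$$

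Apply Lemma 2 to $z=-Q-M$ and $y=-r+6\gamma\eta u(s')$, whose mean is $U-4\sigma$. Starting from $M=E^-_{\tau_J}$, each round replaces $M$ by $(M-\eta)_+$. ∎

*Proof of Theorem 1, sufficiency.* Take $\rho_j=\theta_{\tau_{j+1}}/|A|$ if $d\ge1$, and $\rho_j=0$ if $d=0$. Under (a), $\sum_j\rho_j^d=\infty$. By Lemma 1, for every $\eta\in(0,\bar\eta]$ the hypotheses of Lemmas 4 and 5 hold from some round on. Hence $\limsup_t\|Q_t-Q^\star\|\le C\eta$, which proves (a).

For regular step sizes, the sum of $\bar\alpha_t$ over each late round lies in $[1,\Lambda]$. So (4) implies $\sum_j\theta^d_{\tau_j}=\infty$, which proves sufficiency in (b).

In (c), the same bound gives $\tau_{j+1}=O(\tau_j)$. Therefore $\nu_j^2=O(\bar\alpha_{\tau_{j+1}}\log\tau_{j+1})=o(\rho_j^{2d})$, and Lemma 4 applies without quietness. ∎

*Proof of Theorem 1, necessity in (b).* Suppose that the sum in (4) is finite, so that $d\ge1$. We show that a high initial table stays high, with probability as close to one as we wish.

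Choose a maximal loop $D_d$ of $X_d$. For $1\le k\le d$, let $D_k$ be the maximal loop of $X_k$ containing it, and let $S_k$ be its set of states. Put $D_{d+1}=S_{d+1}=\emptyset$. For $k\ge2$, every action at a state of $S_k$ belongs to $D_{k-1}$.

**The barrier.** For $s\in S_k\setminus S_{k+1}$ with $k<d$, let $u(s)$ be the least expected time to reach $S_{k+1}$ using pairs of $D_k$. Let $u=1$ on $S_d$. Put $b_0=1$ and $b_k=b_{k-1}\|u\|+12$. For small $\rho\ge0$ define

$$f=b_k\rho^ku\ \text{ on }S_k\setminus S_{k+1},\qquad\sigma=\rho^k\ \text{ on }D_k\setminus D_{k+1},\qquad U=Pf-b_d\rho^d+4\sigma\ \text{ on }D_1.$$

Then $U\ge0$. Let $B=U+\sigma$ on $D_1$, and $B=1$ elsewhere.

Consider $s\in S_k\setminus S_{k+1}$. If $k<d$, take the action that attains $u(s)$. If $k=d$, take any action in $D_d$. For small $\rho$, this action has $B\le f(s)-(b_k-6)\rho^k$, and every action at $s$ has $B\le(b_{k-1}\|u\|+6)\rho^{k-1}$. Hence

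$$\min_aB(s,a)+\rho\max_aB(s,a)\le f(s)\qquad(s\in S_1).\tag{6}$$

Each $U(x)$ is a polynomial in $\rho$ that is divisible by the monomial $\sigma(x)$. So there is $c\in(0,1)$ such that replacing $\rho$ by any number in $[(1-c)\rho,\rho]$ changes $U$ by at most $\sigma$.

**The run.** Take $t_0$ large, restart the rounds at $\tau_0=t_0$, and work on the event of Lemma 1(b). Let $r_{\max}$ bound the absolute rewards. If $Q_0\ge m_0\ge0$, induction gives

$$Q_{t_0}\ge m_0\prod_{t<t_0}(1-\bar\alpha_t)-t_0r_{\max}.$$

We can thus ensure $Q_{t_0}\ge m$ for any prescribed $m>0$. By Lemma 5 with $\eta=1$, if $m$ is large enough then $Q_t\ge-m$ for all $t\ge t_0$.

Set $\rho_j=\max_{i\le j}(1-c)^{j-i}\theta_{\tau_i}$. Then $\rho_{j+1}\in[(1-c)\rho_j,\rho_j]$, and $\theta_t\le\rho_j$ in round $j$. For large $t_0$ we also have

$$\sum_j\rho_j^d\le\frac1c\Big(\theta_{t_0}^d+\sum_{t\ge t_0}\bar\alpha_t\theta_t^d\Big)\le\frac1{4b_d\Lambda}.$$

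Let $M_{t_0}=m$, and let $M_{t+1}=M_t-2mb_d\rho_j^d\bar\alpha_t$ in round $j$. Then $M_t\ge m/2$ for all $t\ge t_0$, and $z_t=(M_t-Q_t)/(2m)$ is at most $1$ at every pair.

Use $\rho=\rho_j$ in round $j$. Whenever $z_t\le U+\sigma$ on $D_1$, (3) and (6) give $(M_t-V_t)/(2m)\le f$ on $S_1$. The rewards on $D_1$ vanish and $\alpha_t\le\bar\alpha_t$, so on $D_1$

$$z_{t+1}\le(1-\alpha_t)z_t+\alpha_t\big(f(s'_t)-b_d\rho^d\big).$$

The last bracket has mean $U-4\sigma$. Its deviation is at most $C\nu_j\sigma$, which is at most $\sigma$ for large $t_0$. Initially $z_{t_0}\le0\le U$. Lemma 2 and the choice of $c$ carry the bound $z_{\tau_j}\le U$ from each round to the next, with $z_t\le U+\sigma$ in between.

Since $\rho_j\to0$, we obtain $\liminf_tQ_t\ge m/2$ on $D_1$, where $Q^\star=0$. This holds with probability at least $1-C/t_0$. ∎

The same lemmas give a rate.

**Theorem 2.** *Let the MDP be quiet with depth $d$. Let the step sizes be regular with $\bar\alpha_t=(t+2)^{-\beta}$, and let $\theta_t=(t+2)^{-\mu}$, where $\beta,\mu>0$ and $\beta+\mu d<1$. Then w.p.1*

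$$\|Q_t-Q^\star\|=O\big(t^{-\mu}+t^{-\beta/2}\sqrt{\log t}\big).$$

*In particular, $\beta=2\mu$ attains every exponent below $1/(d+2)$.*

*Proof.* Let $\eta_t$ be a large constant times the stated bound, and let $t$ be large. By Lemma 1, the interval $[t/2,t]$ contains at least $ct^{1-\beta}$ rounds. From time $t/2$ on, Lemmas 4 and 5 apply for every $\eta\in[\eta_t,\bar\eta]$. In the rounds within $[t/2,t]$ we have $\rho_j^d\ge ct^{-\mu d}$. The two lemmas therefore reduce an error of $2C\eta$ to $C\eta$ within $O(t^{\mu d})$ rounds, and keep it there.

By Theorem 1, the error is at most $C\bar\eta$ from time $t/2$ on. Reaching $O(\eta_t)$ takes $O(\log t)$ halvings, and so $O(t^{\mu d}\log t)=o(t^{1-\beta})$ rounds. ∎

### 5.2 Convergence to the Robust $Q^\star_\kappa$

Call $\bigotimes:\mathbb R^A\to\mathbb R$ a *summary* if it is monotone and commutes with adding constants. The right side of (2) is a summary of $Q_t(s,\cdot)$. We first show that uniqueness of the fixed point is enough for convergence. For a fixed operator and bounded iterates, this is due to Tsitsiklis [8].

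**Lemma 6.** *Let $V_t(s)=\bigotimes_tQ_t(s,\cdot)$ in (1), where the summaries $\bigotimes_t$ converge pointwise to a summary $\bigotimes$ w.p.1. If $\mathcal TQ=\bar r+P\bigotimes Q$ has exactly one fixed point $Q^\circ$, then $Q_t\to Q^\circ$ w.p.1.*

*Proof.* The map $\mathcal T$ is monotone and continuous, and $\mathcal T(Q+e)\le\mathcal TQ+e$ for constants $e\ge0$. Fix $e>0$. The sequence $\mathcal T^k(Q^\circ+e)$ decreases to a fixed point, which must be $Q^\circ$. Choose $N\ge1$ with $\mathcal T^N(Q^\circ+e)\le Q^\circ+e/2$.

Let $\sigma=e/(12N)$ and $\mathcal T_+=\mathcal T+6\sigma$. Then $\mathcal T_+^N(Q^\circ+e)\le Q^\circ+e$. The increasing sequence $\mathcal T_+^kQ^\circ$ thus has a limit $B\le Q^\circ+e$, and $\mathcal TB=B-6\sigma$.

For large $t$ we have $\bigotimes_tB\le\bigotimes B+\sigma$. If $Q_t\le M+B$ with $M\ge0$, the target in (1) is then at most $M+y_t$, where $y=r+\gamma(\bigotimes B)(s')+\sigma$ has mean $B-5\sigma$. In all late rounds, Lemma 2 applies with $U=B-\sigma$ and $z=Q-M$. Each such round replaces $M$ by $(M-\sigma)_+$, so eventually $Q_t\le B\le Q^\circ+e$.

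The same argument for $-Q_t$, with rewards $-r$ and summaries $q\mapsto-\bigotimes_t(-q)$, gives the lower bound. ∎

**Theorem 3.** *Let $\varkappa_t\to\varkappa$ and $\epsilon_t\to\epsilon$ w.p.1, for constants with $\varkappa<1$ and $\varkappa+\epsilon>0$. Then the operator $\mathcal T$ given by (2) with parameters $\varkappa,\epsilon$ has a unique fixed point $Q^\star_\kappa$, and $Q_t\to Q^\star_\kappa$ w.p.1 from every $Q_0$. The MDP may have any depth and need not be quiet.*

*Proof.* By Lemma 6, it suffices to show that $Fv=\bigotimes(-g+Pv)$ has exactly one fixed point. For $\gamma<1$ it is a contraction, so let $\gamma=1$.

**Existence.** With $c=(1-\varkappa)/|A|$ we have $\bigotimes q\ge c\max q+(1-c)\min q$. Let $p_{\min}$ be the least positive transition probability, and let $\lambda=cp_{\min}/2$. Let $\ell(s)$ be the length of a shortest path from $s$ to $\dagger$, and put $W=-R(1-\lambda^\ell)$. Using the first action of that path, we get for large $R$

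$$FW(s)\ge-R-\|g\|+cp_{\min}R\lambda^{\ell(s)-1}=W(s)+R\lambda^{\ell(s)}-\|g\|\ge W(s).$$

Also $F0\le0$ and $W\le0$. So $F^k0$ decreases, stays above $W$, and converges to a fixed point.

**Uniqueness.** Suppose that $v,v'$ are fixed points with $m=\max(v-v')>0$. Put $q=-g+Pv$ and $q'=-g+Pv'$. Define a policy $\pi$ by giving

- weight $(1-\varkappa)(1-\epsilon)$ uniformly to all maximisers of $q(s,\cdot)$,
- weight $(1-\varkappa)\epsilon$ uniformly to all actions,
- weight $\varkappa$ to a minimiser of $q'(s,\cdot)$.

Then

$$v(s)\le\sum_a\pi(a|s)q(s,a),\qquad v'(s)\ge\sum_a\pi(a|s)q'(s,a).\tag{7}$$

At a state where $v-v'=m$, subtraction gives $m\le\sum_a\pi(a|s)P(v-v')(s,a)\le m$. So (7) holds there with equality, and all successors under $\pi$ also have $v-v'=m$. These states therefore contain a recurrent class $Z$ of $\pi$.

Averaging the first equality over the stationary distribution on $Z$ shows that $\pi$ uses only pairs of gap zero there. Hence $v$ is harmonic on $Z$, and so constant. Every action used at $s\in Z$ thus has $q(s,a)=v(s)$.

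If $\epsilon>0$, all actions are used. If $\epsilon=0$, then $0<\varkappa<1$ and

$$\max_aq(s,a)=v(s)=(1-\varkappa)\max_aq(s,a)+\varkappa\min_aq(s,a).$$

All actions are then maximisers, and again all are used. In both cases no action leaves $Z$, which contradicts the reachability of $\dagger$. ∎

For fixed $\varkappa\in(0,1)$ and $\epsilon_t\to0$, Theorem 3 shows that Expected SARSA($\kappa$) has the same limit as Q($\kappa$). This answers the question of [1]. When $\gamma<1$, that special case also follows from the lemma of Singh et al. [23].

For Q($\kappa$), the range of $\varkappa$ cannot be enlarged. In the example of Section 4, $\varkappa=0$ preserves every overestimate of *wait*, and $\varkappa=1$ preserves every underestimate.

### 5.3 Convergence in the Multi-Agent Case

For joint actions $A=A_1\times A_2$, multi-agent Q($\kappa$) of [1] uses the summary

$$\textstyle\bigotimes q=(1-\varkappa)\max q+\frac\varkappa2\min_{a_1}\max_{a_2}q(a_1,a_2)+\frac\varkappa2\min_{a_2}\max_{a_1}q(a_1,a_2).$$

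Here one agent may compensate for an attack on the other. Call a loop *attack-proof* if, at each of its states, every action of either agent is part of a joint action in the loop.

**Theorem 4.** *Let $0<\varkappa<1$. The multi-agent operator has a unique fixed point if and only if no optimal loop is attack-proof. In that case multi-agent Q($\kappa$) converges to it w.p.1.*

*Proof.* A fixed point below $0$ exists as in Theorem 3. In the uniqueness argument, let $\pi$ give weight $1-\varkappa$ uniformly to all maximisers of $q$. Give weight $\varkappa/2$ to a joint action $(a_1,a_2)$ in which $a_1$ minimises $\max_{b}q'(a_1,b)$ and $a_2$ maximises $q(a_1,\cdot)$. Assign the remaining weight symmetrically. Then (7) holds.

As before, the pairs used on $Z$ form an optimal loop, and $\max q=\bigotimes q$ at its states. So every row and every column of $q$ contains a maximiser, and the loop is attack-proof. Without such loops the fixed point is therefore unique, and Lemma 6 gives convergence.

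Conversely, let $D$ be an attack-proof optimal loop and let $m\ge0$. The iterates of $\mathcal T$ from the constant table $m$ decrease, are bounded below, and remain equal to $m$ on $D$. Different values of $m$ thus give different fixed points. ∎

## 6 Examples and Results

We now apply the theory to three domains. The results of this section are analytical.

*Cliff Walking.* With a cost for every move, as in [1], there is no optimal loop and $d=0$. If only the cliff is penalised, the standard $4\times12$ grid [24] has $d=4$. Its deepest loop is in the top left corner, four moves from the cliff.

*Reachability.* To maximise the probability of reaching a target, end the episode there with reward $1$, and give no other reward. Add to every state an action that quits with reward $0$. The resulting MDP is quiet and has $d\le1$. By Theorem 1(a), Q($\kappa$) with $\varkappa_t=1/(j+2)$ in round $j$ learns the optimal probabilities in every finite MDP, including those excluded in [16]. For a non-negative table with quit entries $0$, this method is Q-learning with discount $1-\varkappa_t$.

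*Corridor.* The states are $1,\dots,d$, and $0$ is terminal. The action *out* leads from $k$ to $k-1$, and two actions *in* lead to $\min(k+1,d)$. All rewards are zero. Then $X_k$ consists of the pairs at states $k,\dots,d$ other than $(k,\textit{out})$, so the depth is $d$. In the *noisy corridor*, the two *in* actions at state $d$ pay independent fair signs $\pm1$.

For the rest of this section we run synchronous Q($\kappa$) with $\alpha_t=(t+2)^{-\beta}$ and $\varkappa_t=(t+2)^{-\mu}$, where $0<\beta\le1$ and $\mu>0$.

### 6.1 The Best Rate

**Proposition 1.** *For every $d\ge1$ there is a quiet MDP of depth $d$ with the following property. If the method converges from every initial table, then from $Q_0=Q^\star$ its error at each time $t\ge1$ is at least $ct^{-1/(d+2)}$ with probability at least $c$.*

*Proof.* Add two states to the corridor. At the first, all actions terminate, with rewards $0,0,-1$. At the second, one action terminates with a fair sign as its reward, and the others lead to the first state with reward zero.

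The entry of the noisy action is a weighted sum of signs. By induction its variance is at least $\alpha_t/2$. By the Paley–Zygmund inequality, its absolute value exceeds $ct^{-\beta/2}$ with probability at least $c$. The entries leading to the first state are at most $-\varkappa_t/2$, while their true value is $0$.

By Theorem 1(b), convergence from every table requires $\beta+\mu d\le1$. This implies $\min(\beta/2,\mu)\le1/(d+2)$. ∎

### 6.2 Robustness to Noisy Loops

The extra condition in Theorem 1(c) is also sharp among power laws.

**Proposition 2.** *Let $d\ge1$. The method converges to $Q^\star$ w.p.1 in every MDP of depth $d$, from every initial table, if and only if*

$$2\mu d<\beta\le1-\mu d.$$

*Proof.* Sufficiency is Theorem 1(c). The upper bound on $\beta$ is necessary by Theorem 1(b), applied to the corridor. It remains to consider $\beta\le\min(2\mu d,1-\mu d)$. Then $\beta\le2/3$, so $\Gamma_N=\sum_{t<N}\alpha_t^{3/2}\to\infty$. We use the noisy corridor, where $Q^\star=0$, and start from $Q_0=0$.

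Write the two noisy entries as $M_t\pm D_t$. With $\omega_t$ and $\omega'_t$ the half-sum and half-difference of their rewards,

$$M_{t+1}=(1-\alpha_t)M_t+\alpha_t(V_t(d)+\omega_t),\qquad D_{t+1}=(1-\alpha_t)D_t+\alpha_t\omega'_t.$$

The variance of $D_t$ has order $\alpha_t$, so Khintchine's inequality gives $\mathbb E|D_t|\ge c\sqrt{\alpha_t}$ for $t\ge1$. Hence both the mean and the $L^2$ norm of $\sum_{t<N}\alpha_t|D_t|$ have order $\Gamma_N$. The $L^2$ norm of $\sum_{t<N}\alpha_t\omega_t$ is $o(\Gamma_N)$. Put $\zeta_t=|D_t|/2+\omega_t$. By Paley–Zygmund there is $c_0>0$ such that, with positive probability,

$$\sum_{t<N}\alpha_t\zeta_t\ge2c_0\Gamma_N\quad\text{for infinitely many }N.\tag{8}$$

Suppose that $Q_t\to0$ on a path satisfying (8). Let $\rho_t=\alpha_t^{1/(2d)}\ge\varkappa_t$, $R=4^{-d}c_0$ and $e_k(t)=R(4\rho_t)^k$, so that $e_d(t)=c_0\sqrt{\alpha_t}$. Take a large $t_0$ from which on $\|Q_t\|<R/2$, and define

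$$m_{t_0}=-R/2,\qquad m_{t+1}=m_t+\alpha_t\big(\zeta_t-e_d(t)\big).$$

By (8), $m_t$ is unbounded above. We obtain a contradiction by proving inductively that

$$M_t\ge m_t,\qquad V_t(k)\ge m_t-e_k(t)\quad(0\le k\le d).\tag{9}$$

Let $J_{t_0}=0$ and $J_{t+1}=(1-\alpha_t)J_t+\alpha_t(\zeta_t-e_d(t))$. Then $m_t-J_t$ is the running average of $m$ with step sizes $\alpha_t$. Since $\beta<1$, we have $\sum_{i=t_0}^{t-1}w_{i,t}e_k(i)\le(1+o(1))e_k(t)$. Azuma–Hoeffding and Borel–Cantelli give, w.p.1,

$$|J_t|=O\big(\sqrt{\alpha_t\log t}\big)=o(e_{d-1}(t)).$$

Both estimates are uniform in $t\ge t_0$ as $t_0\to\infty$.

Assume (9) before time $t$, together with $M_t\ge m_t$. Then $m_t<R/2$, which settles $k=0$. Every noise-free entry leading to state $k$ is at least $m_t-J_t-(1+o(1))e_k(t)$. Consequently,

$$Q_t(k,\textit{out})\ge m_t-2e_{k-1}(t)\quad(1\le k\le d),\qquad Q_t(k,\textit{in})\ge m_t-e_k(t)/2\quad(1\le k<d).$$

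Since $2\varkappa_te_{k-1}(t)\le e_k(t)/2$, this proves the bound on $V_t(k)$ for $k<d$. At the last state,

$$V_t(d)\ge m_t+(1-2\varkappa_t)|D_t|-2\varkappa_te_{d-1}(t)\ge m_t+|D_t|/2-e_d(t).$$

This proves the case $k=d$ and also gives $M_{t+1}\ge m_{t+1}$, which completes the induction. ∎

## 7 Discussion and Conclusion

We have extended the convergence theorems for Q($\kappa$) and Expected SARSA($\kappa$) to every finite MDP with finite optimal values. Any fixed probability of attack in $(0,1)$ makes the Bellman equation uniquely solvable and the methods convergent. A vanishing probability acts like the temperature in simulated annealing, and the depth of the MDP determines how fast it may be lowered. Setting $\varkappa_t=0$ gives the same results for the ordinary Expected SARSA target, with $\epsilon_t$ in the role of the attack probability.

Several questions remain. The criterion (4) is exact for each quiet MDP under regular step sizes. For unbalanced sampling, which includes on-policy play with vanishing exploration, we prove only sufficiency. For noisy loops, our threshold is exact in the worst case over MDPs of a given depth and among power laws. A criterion for each individual noisy MDP is open. Our constants depend on the MDP, and it would be useful to find their sharp dependence on its size and transition probabilities. Finally, one could look for a multi-agent depth that governs vanishing attacks when only some of the agents can be compromised at a time.
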